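# A Viscosity Approximation Method with Unbounded Delays for a Countable Family of Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Wangkeeree's viscosity method for a countable family of nonexpansive mappings and an inverse-strongly monotone variational inequality in a real Hilbert space. The mappings are evaluated at outdated iterates or, more generally, at convex combinations of earlier iterates, while the relaxation term uses the current iterate. We characterize the patterns of delay and memory for which strong convergence holds for every problem and every choice of parameters allowed in the original theorem. They include finitely many asynchronous processors with arbitrarily long delays. If one only knows that the weight of each fixed iterate tends to zero, then, under the original assumptions on the mappings and the relaxation, an explicit choice of viscosity weights still gives strong convergence. For weights proportional to $n^{-\nu}$, $0<\nu<1$, arbitrary delays may grow polynomially, with sharp exponent $1-\nu$, if the relaxation is constant, and logarithmically, with a sharp constant, if it varies.

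2020 Mathematics Subject Classification: 47H09, 47J25, 47J26, 65Y05

Key words and phrases: Nonexpansive mapping, variational inequality, viscosity approximation, mean value iteration, unbounded delay, strong convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. For $B:C\to H$ we write $VI(B,C)$ for the set of $x^*\in C$ with $\langle Bx^*,v-x^*\rangle\ge0$ for every $v\in C$. The fixed point set of a mapping $S$ is $F(S)$. We use the following terms.

1. $B$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Bu-Bv,u-v\rangle\ge\alpha\|Bu-Bv\|^2$ on $C$.
2. $S:C\to C$ is *nonexpansive* if $\|Su-Sv\|\le\|u-v\|$ on $C$, and *quasi-nonexpansive* if $F(S)\neq\emptyset$ and this inequality holds whenever $v\in F(S)$.
3. A bounded linear operator $A$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$.

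Moudafi [15] used a contraction $f$ to select a fixed point of a nonexpansive mapping $S$. Marino and Xu [12] extended this viscosity method to
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Sx_n. \tag{1.1}$$
Yao and Yao [23] approximated a point of $F(S)\cap VI(B,C)$ by means of two projection steps, and Aoyama *et al.* [1] treated countable families $\{S_n\}$. Wangkeeree [21] combined these methods in the scheme
$$\begin{cases}y_n=P_C(x_n-\lambda_nBx_n),\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)S_nP_C(y_n-\lambda_nBy_n),\end{cases} \tag{1.2}$$
where $\alpha_n,\beta_n\in[0,1]$ satisfy

- (i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (ii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

In [21, Theorem 3.1] the coefficient $\rho$ of $f$ satisfies $\gamma\rho<\bar\gamma$, the $\lambda_n$ lie in a compact subinterval of $(0,2\alpha)$, and $\lambda_{n+1}-\lambda_n\to0$. The $S_n$ are nonexpansive, have summable variation on bounded sets, and their limit $S$ satisfies $F(S)=\bigcap_nF(S_n)$. If $F:=\bigcap_nF(S_n)\cap VI(B,C)$ is nonempty, then $\{x_n\}$ converges strongly to the point $z\in F$ with
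$$\langle(A-\gamma f)z,z-x\rangle\le0,\qquad x\in F. \tag{1.3}$$
Later work showed that such variation conditions can be dispensed with; see Aoyama and Kohsaka [2] and, recently, Sulaver [18]. In all of these results, each step is computed from the newest iterate.

Iterations that use older information go back to Mann [11]. Combettes and Pennanen [7] and Combettes and Glaudin [6] gave sufficient conditions on the averaging matrix for weak convergence. Outdated iterates also arise in asynchronous computation [3], and mixing the current iterate with an outdated result is the update proposed in [22]. Combettes and Eckstein [5] obtained a strongly convergent splitting method with bounded delays. Hannah and Yin [8] proved weak convergence results with unbounded delays and step sizes adjusted to them. For convex minimization in Euclidean space, Mishchenko, Iutzeler and Malick [14] allowed unbounded delays without such an adjustment. For stochastic gradient methods, it was shown in [9, 13] that the number of jobs in progress can replace the largest delay in the convergence estimates.

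These results lead us to ask exactly which delays the theorem of [21] can tolerate. An *averaging matrix* is an array $(p_{nj})_{1\le j\le n}$ of nonnegative numbers with row sums $1$. It is *regular* if $p_{nj}\to0$ as $n\to\infty$ for every $j$. Given averaging matrices $(p_{nj})$ and $(q_{nj})$, we consider
$$\begin{cases}x_1\in C,\quad u_n=\sum_{j=1}^np_{nj}x_j,\quad u_n'=\sum_{j=1}^nq_{nj}x_j,\\ y_n=P_C(u_n-\lambda_nBu_n),\\ x_{n+1}=P_C\big[\alpha_n\gamma f(u'_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)S_nP_C(y_n-\lambda_nBy_n)\big].\end{cases} \tag{1.4}$$
The outer projection keeps the iterates in $C$, which (1.2) presupposes. We call
$$M=\sup_{m\ge1}\sum_{n\ge m}\sigma_{nm},\qquad\text{where }\ \sigma_{nm}=\sum_{j<m}p_{nj}, \tag{1.5}$$
the *concurrency* of $(p_{nj})$. For a pure delay $u_n=x_{\tau(n)}$, it equals $\sup_m\#\{n:\tau(n)<m\le n\}$. Finite concurrency does not require bounded delays.

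We prove that the conclusion of [21] holds for (1.4), for all problems and all parameters satisfying (i) and (ii), if and only if $M<\infty$ and $(q_{nj})$ is regular (Theorems 3.1 and 3.2). For pointwise convergent families as in [21], Theorem 3.3 and its corollaries treat infinite concurrency with suitably restricted parameters. The case without delays is essentially known from [2], and our contribution is the treatment of delay and memory. Coordinatewise delays are not considered.

Several ideas in the proofs have precedents. The last step for Theorem 3.1 is in the spirit of Maingé [10], and the bound (2.3) is related to those for balanced products of stochastic matrices [20]. Theorem 3.3 compares the iterates with Browder's curve [4], as in [17]. Our last example adapts the known fact that oscillating weights can spoil Halpern's iteration; see [19].

## 2. Preliminaries

Weak and strong convergence are written $\rightharpoonup$ and $\to$. The letter $K$ denotes positive constants that do not depend on the running indices. The projection satisfies
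$$\langle x-P_Cx,y-P_Cx\rangle\le0,\qquad x\in H,\ y\in C. \tag{2.1}$$
We shall refer to the following hypotheses.

- **(H1)** $B:C\to H$ is $\alpha$-inverse-strongly monotone and $\lambda_n\in[a,b]\subset(0,2\alpha)$.
- **(H2)** $f:C\to H$ is a contraction with coefficient $\rho$, $A$ is strongly positive with coefficient $\bar\gamma$, and $\gamma>0$ satisfies $\gamma\rho<\bar\gamma$.
- **(H3)** The $S_n:C\to C$ are quasi-nonexpansive and $F\ne\emptyset$. If $n_k\to\infty$, $u_k\in C$, $u_k\rightharpoonup w$ and $u_k-S_{n_k}u_k\to0$, then $w\in\bigcap_nF(S_n)$.
- **(H4)** The $S_n:C\to C$ are nonexpansive, $F\neq\emptyset$, and $S_n$ converges pointwise to a mapping $S$ with $F(S)=\bigcap_nF(S_n)$.

The second part of (H3) is condition (Z) of [2]. Under (H1)–(H3), the set $F$ is closed and convex and $A-\gamma f$ is Lipschitz and strongly monotone, so (1.3) has exactly one solution $z$. Put
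$$g=\gamma f(z)-Az,\qquad J=P_C(I-aB),\qquad J_n=P_C(I-\lambda_nB),\qquad W_n=S_nJ_nJ_n.$$
Thus $\langle g,x-z\rangle\le0$ on $F$. The mappings $J$ and $J_n$ are nonexpansive with fixed point set $VI(B,C)$; see [21, (2.4) and (3.3)].

The first two lemmas are standard. The first is Opial's argument [16].

**Lemma 2.1.** *Let $T_k:C\to C$ be nonexpansive and $u_k\in C$. If $u_k\rightharpoonup w$, $u_k-T_ku_k\to0$ and $T_kw\to w'$, then $w'=w$. In particular, (H4) implies (H3).*

*Proof.* We have $\|u_k-w'\|\le\|u_k-w\|+o(1)$, whereas weak convergence gives $\|u_k-w'\|^2=\|u_k-w\|^2+\|w-w'\|^2+o(1)$. ∎

**Lemma 2.2.** *Assume (H1) and (H3). Let $\kappa=1-b/(2\alpha)$, $u\in C$ and $x^*\in F$.*

1. *$\|J_nu-x^*\|^2\le\|u-x^*\|^2-\kappa\|u-J_nu\|^2$, and the same holds for $J$.*
2. *$\|u-Ju\|\le\|u-J_nu\|$.*
3. *If $n_k\to\infty$, $u_k\in C$, $u_k\rightharpoonup w$ and $u_k-W_{n_k}u_k\to0$, then $w\in F$.*

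*Proof.* (1) Let $y=J_nu$ and $d=Bu-Bx^*$. By (2.1) and $\langle Bx^*,y-x^*\rangle\ge0$,
$$\langle u-y,x^*-y\rangle\le\lambda_n\langle d,x^*-y\rangle\le\lambda_n\big(\|d\|\|u-y\|-\alpha\|d\|^2\big)\le\frac{b}{4\alpha}\|u-y\|^2.$$
Now expand $\|(u-y)-(x^*-y)\|^2$.

(2) Let $d=u-Ju$ and $d'=u-J_nu$. Two applications of (2.1) give $\langle d/a-d'/\lambda_n,d-d'\rangle\le0$. Hence $(\|d\|/a-\|d'\|/\lambda_n)(\|d\|-\|d'\|)\le0$, which excludes $\|d\|>\|d'\|$.

(3) By (1), $\kappa\|u_k-J_{n_k}u_k\|^2\le\|u_k-x^*\|^2-\|W_{n_k}u_k-x^*\|^2\to0$. So $Jw=w$ by (2) and Lemma 2.1. Moreover $J_{n_k}J_{n_k}u_k-u_k\to0$, and (H3) applies to the points $J_{n_k}J_{n_k}u_k$. ∎

Write $\theta_n=1-\beta_n$, and $\varepsilon_n=\alpha_n/\theta_n$ when $\theta_n>0$. For a real sequence $c=\{c_n\}$ put
$$\hat c_n=\sum_{j=1}^np_{nj}c_j,\qquad L_nc=c_{n+1}-\beta_nc_n-\theta_n\hat c_n.$$
Define $G(n,m)$ by $G(n,m)=0$ for $n<m$, $G(m,m)=1$, and $L_nG(\cdot,m)=0$ for $n\ge m$. Then $0\le G\le1$, and $L_nG(\cdot,k+1)$ equals $1$ for $n=k$ and $0$ otherwise. Consequently the sequence
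$$c^{(m)}_n=c_n-\sum_{k=m}^{n-1}G(n,k+1)L_kc \tag{2.2}$$
agrees with $c_n$ for $n\le m$ and satisfies $L_nc^{(m)}=0$ for $n\ge m$. In particular, $c_n^{(1)}=c_1$ for all $n$.

The next lemma shows that, under finite concurrency, each iterate keeps a fixed share of influence on all later ones.

**Lemma 2.3.** *Let $M<\infty$ and $\liminf_n\beta_n>0$. Let $c$ be bounded and $\ell=\limsup_nc_n$. There are $\mu\in(0,1]$ and $\omega_m\to0$ such that the following holds for all large $m$ and all $n>m$. If $L_kc\le\xi_k-\chi_k$ with $\xi_k,\chi_k\ge0$ for $m\le k<n$, then*
$$c_n\le\mu c_m+(1-\mu)\ell+\omega_m+\sum_{k=m}^{n-1}(\xi_k-\mu\chi_k).$$

*Proof.* Choose $\beta\in(0,1)$ with $\beta_n\ge\beta$ for large $n$, and put $\mu=\beta^M$. For large $m$ and $n\ge m$,
$$G(n+1,m)\ge(1-\theta_n\sigma_{nm})\min_{m\le j\le n}G(j,m)\ge\beta^{\sigma_{nm}}\min_{m\le j\le n}G(j,m),$$
because $\beta^s\le1-(1-\beta)s$ for $s\in[0,1]$. Induction and (1.5) yield
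$$\mu\le G(n,m)\le1,\qquad n\ge m. \tag{2.3}$$

Fix $\ell'>\ell$, choose $i$ with $c_j\le\ell'$ for $j\ge i$, and let $R=\sup_j|c_j-\ell'|$. For large $m\ge i$ set
$$b_n=c_n^{(m)}-\ell'+(\ell'-c_m)G(n,m).$$
Then $b_j\le R$ for $j<i$, $b_j\le0$ for $i\le j<m$, and $b_m=0$. For $n\ge m$ we have $L_nb=0$, and so
$$b_{n+1}\le\max_{i\le j\le n}b_j+R\sigma_{ni}.$$
Hence $b_n\le R\sum_{k\ge m}\sigma_{ki}$ for $n\ge m$. By (2.3),
$$c_n^{(m)}\le\mu c_m+(1-\mu)\ell'+R\sum_{k\ge m}\sigma_{ki}.$$
The last sum is the tail of a convergent series. Since $\ell'>\ell$ is arbitrary,
$$\omega_m:=\sup_{n\ge m}\big(c_n^{(m)}-\mu c_m-(1-\mu)\ell\big)^+\to0.$$
The assertion now follows from (2.2) and (2.3). ∎

Take $H=C=\mathbb R$, $S_n=A=I$, $B=f=0$ and $\gamma=x_1=1$. We call this the *test problem*. Its solution is $z=0$, and (1.4) becomes
$$w_1=1,\qquad w_{n+1}=\beta_nw_n+(1-\beta_n-\alpha_n)\hat w_n. \tag{2.4}$$
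If $\alpha_n+\beta_n<1$ for all $n$, then $0<w_n\le1$.

**Lemma 2.4.** *Let $\alpha_n+\beta_n<1$, $\varepsilon_n\to0$ and $w_n\to0$. If a real sequence $c$ satisfies*
$$c_{n+1}\le\beta_nc_n+\theta_n(1-2\bar\gamma\varepsilon_n)\hat c_n$$
*for all large $n$, then $\limsup_nc_n\le0$.*

*Proof.* Let $s=\min\{1,\bar\gamma\}$. For large $n$ we have $(1-\varepsilon_n)^s\ge1-2\bar\gamma\varepsilon_n\ge0$. Concavity of $w\mapsto w^s$ then gives
$$w_{n+1}^s\ge\beta_nw_n^s+\theta_n(1-2\bar\gamma\varepsilon_n)\sum_jp_{nj}w_j^s.$$
Choose $K$ so that $c_n\le Kw_n^s$ on a sufficiently long initial segment. By induction this holds for every $n$. ∎

The last lemma collects the estimates for (1.4). Put $v_n=W_nu_n$ and, when $\theta_n>0$,
$$s_n=v_n+\varepsilon_n(\gamma f(u_n')-Av_n),\qquad\text{so that}\qquad x_{n+1}=P_C(\beta_nx_n+\theta_ns_n). \tag{2.5}$$
Put also
$$a_n=\|x_n-z\|^2,\qquad \ell=\limsup_na_n,\qquad D_n=\beta_n\theta_n\|x_n-v_n\|^2+\theta_n\big(\hat a_n-\|v_n-z\|^2\big).$$

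**Lemma 2.5.** *Assume (H1)–(H3), (ii), $\alpha_n\to0$, and that $(q_{nj})$ is regular. Then $\{x_n\}$ is bounded, $\{D_n\}$ is nonnegative and bounded, and there is a bounded real sequence $\{h_n\}$ such that, for large $n$,*
$$L_na\le-D_n+\alpha_nh_n, \tag{2.6}$$
$$\|x_n-v_n\|^2+\sum_jp_{nj}\|x_j-u_n\|^2\le KD_n,\qquad\|x_{n+1}-x_n\|\le K\big(\sqrt{D_n}+\alpha_n\big). \tag{2.7}$$
*Along any subsequence on which $D_n\to0$ and all weak cluster points of $\{x_n\}$ lie in $F$,*
$$\hat a_n-a_n\to0,\qquad h_n\le2\gamma\rho\ell-2\bar\gamma a_n+o(1). \tag{2.8}$$

*Proof.* Fix $\gamma'\in(\gamma\rho,\bar\gamma)$. Since $\|I-\varepsilon A\|^2\le1-2\varepsilon\bar\gamma+\varepsilon^2\|A\|^2$ and $\varepsilon_n\to0$, we have $\|I-\varepsilon_nA\|\le1-\gamma'\varepsilon_n$ from some $n_0$ on. For such $n$,
$$\|s_n-z\|\le(1-\gamma'\varepsilon_n)\|u_n-z\|+\varepsilon_n\gamma\rho\|u_n'-z\|+\varepsilon_n\|g\|.$$
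Thus a closed ball about $z$ that contains $x_1,\dots,x_{n_0}$ and has radius at least $\|g\|/(\gamma'-\gamma\rho)$ contains every $x_n$. Next,
$$\hat a_n-\|v_n-z\|^2\ge\hat a_n-\|u_n-z\|^2=\sum_jp_{nj}\|x_j-u_n\|^2.$$
Together with (ii) and (2.5), this gives $D_n\ge0$ and (2.7).

We have $\|\beta_nx_n+\theta_nv_n-z\|^2=\beta_na_n+\theta_n\hat a_n-D_n$. Therefore (2.6) holds with
$$h_n=2\langle\gamma f(u_n')-Av_n,\ \beta_nx_n+\theta_nv_n-z\rangle+\alpha_n\|\gamma f(u_n')-Av_n\|^2.$$
Along a subsequence as in the statement, $x_n-v_n\to0$ and $\hat a_n-\|v_n-z\|^2\to0$. Hence $\hat a_n-a_n\to0$ and
$$h_n\le2\gamma\rho\|u_n'-z\|\|x_n-z\|-2\bar\gamma a_n+2\langle g,x_n-z\rangle+o(1).$$
Regularity gives $\limsup\|u_n'-z\|^2\le\ell$, and (1.3) gives $\limsup\langle g,x_n-z\rangle\le0$ along the subsequence. This proves (2.8). ∎

## 3. Main results

We begin with parameters that are restricted only by (i) and (ii).

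**Theorem 3.1.** *Assume (H1)–(H3), and let $\alpha_n,\beta_n\in[0,1]$ satisfy (i) and (ii). Suppose that $(p_{nj})$ has finite concurrency and $(q_{nj})$ is regular. Then the sequence generated by (1.4) converges strongly to the solution $z$ of (1.3).*

*Proof.* Suppose that $\ell>0$, and fix $\eta$ with $\gamma\rho\ell/\bar\gamma<\eta<\ell$. Choose an integer $N\ge2M$ and put $E_n=\sum_{k=n-N}^nD_k$ for $n>N$.

First, we show that (2.8) holds along any subsequence on which $E_n\to0$. Let $m=n-N$. Since $\sum_{k=m}^n\sigma_{km}\le M$, there is $k=k(n)\in[m,n]$ with $\sigma_{km}\le1/2$. By (2.7),
$$\max_{m\le j\le n}\|x_j-x_n\|\to0,\qquad x_k-v_k\to0,\qquad\tfrac12\min_{m\le j\le k}\|x_j-u_k\|^2\le KD_k\to0.$$
Hence $u_k-x_n\to0$ and $u_k-W_ku_k\to0$. By Lemma 2.2(3), all weak cluster points of the subsequence lie in $F$, so (2.8) applies.

It follows that there is $\delta>0$ such that, for all large $n$,
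$$a_n\ge\eta\ \text{ and }\ E_n\le\delta\quad\Longrightarrow\quad h_n\le-\delta.$$
Otherwise some subsequence would have $a_n\ge\eta$, $E_n\to0$ and $\liminf h_n\ge0$, whereas (2.8) gives $\limsup h_n\le2(\gamma\rho\ell-\bar\gamma\eta)<0$. As $\{h_n\}$ is bounded, we can fix $K_0\ge\delta+\sup_n|h_n|$ such that
$$h_n\le-\delta+K_0E_n\qquad\text{for all large $n$ with }a_n\ge\eta. \tag{3.1}$$

Next, let $m$ be large and $n>m$, and suppose that $a_k\ge\eta$ for $m<k<n$. By (2.6) and (3.1), Lemma 2.3 applies to $\{a_k\}$ with
$$\chi_k=D_k+\delta\alpha_k,\qquad\xi_m=K_0\alpha_m,\qquad\xi_k=K_0\alpha_kE_k\quad(m<k<n).$$
Each $D_j$ occurs in at most $N+1$ of the sums $E_k$. Thus, with $\alpha_m^*=\sup_{k\ge m}\alpha_k$,
$$\sum_{k=m}^{n-1}\xi_k\le K\alpha_m^*\Big(1+\sum_{k=m}^{n-1}D_k\Big).$$
For large $m$ we have $K\alpha_m^*\le\mu$. Lemma 2.3 therefore yields
$$a_n\le\mu a_m+(1-\mu)\ell+\omega_m+K\alpha_m^*-\mu\delta\sum_{k=m}^{n-1}\alpha_k. \tag{3.2}$$

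Finally, since $\sum_k\alpha_k=\infty$ and $a_n\ge0$, inequality (3.2) shows that $a_m<\eta$ for infinitely many $m$. For large $n$, let $m(n)$ be the last such index below $n$. Then $m(n)\to\infty$, and (3.2) holds with $m=m(n)$. Taking the upper limit gives $\ell\le\mu\eta+(1-\mu)\ell$, which contradicts $\eta<\ell$. Hence $\ell=0$. ∎

Both assumptions on the matrices are necessary, even for the problems admitted in [21].

**Theorem 3.2.** *Suppose that $(p_{nj})$ has infinite concurrency or that $(q_{nj})$ is not regular. Let $H=C=\mathbb R$, $S_n=A=I$, $B=0$, $\gamma=x_1=1$ and $\beta_n=1/2$. Then there are a linear contraction $f$ and a sequence $\{\alpha_n\}\subset[0,1/3]$ satisfying (i) for which (1.4) does not converge to $z=0$.*

*Proof.* In both cases we choose indices $k_1<k_2<\cdots$, put $\alpha_{k_l}=1/(l+2)$, and let all other $\alpha_k$ vanish. Then (i) holds.

Suppose first that $M=\infty$, and take $f=0$, so that $x_n=w_n$. For $m\ge2$, let $c$ be the indicator sequence of $\{j:j<m\}$. The identity $c_n^{(1)}=c_1$ reads
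$$G(n,m)+\frac12\sum_{k=m}^{n-1}G(n,k+1)\sigma_{km}=1,\qquad n\ge m.$$
By a diagonal argument there is an infinite set $\mathcal N$ of indices $n$ along which $G(n,k+1)$ tends to a limit $\pi_k$ for every $k$. Then $\sum_{k\ge m}\pi_k\sigma_{km}\le2$ for every $m$. If $\pi_k\ge\delta>0$ for all $k\ge k_0$, this would give $M\le k_0+2/\delta$. Hence $\liminf_k\pi_k=0$.

We can therefore choose $k_1<n_1<k_2<n_2<\cdots$ successively, with $\pi_{k_i}<2^{-i}$ and with $n_i\in\mathcal N$ so large that $G(n_i,k_l+1)<2^{-l}$ for all $l\le i$. Since $L_kw=-\alpha_k\hat w_k\ge-\alpha_k$, formula (2.2) with $m=1$ gives
$$w_{n_i}\ge1-\sum_{l\le i}G(n_i,k_l+1)\alpha_{k_l}\ge\frac23.$$

Suppose now that $(q_{nj})$ is not regular. There are $j$, $\delta\in(0,1]$ and indices $j\le k_1<k_2<\cdots$ with $q_{k_lj}\ge\delta$. Take $f(x)=x/2$. Then $x_1=\dots=x_j=1$, all iterates are positive, and
$$x_{n+1}=\tfrac12x_n+(\tfrac12-\alpha_n)u_n+\tfrac12\alpha_nu_n'.$$
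Since $u_n'\ge\delta$ whenever $\alpha_n>0$, induction gives $x_n\ge\delta/2$ for all $n$. ∎

When the concurrency is infinite, the parameters must therefore be restricted. For three classes of parameters, the test problem alone decides convergence.

**Theorem 3.3.** *Let $(p_{nj})$ and $(q_{nj})$ be regular. Let $\alpha_n,\beta_n\ge0$ satisfy $\alpha_n+\beta_n<1$, $\alpha_n\to0$ and (ii), and define $w_n$ by (2.4). Suppose that one of the following holds:*

- *(a) $\alpha_n/(1-\beta_n)$ is nonincreasing;*
- *(b) $\alpha_n=\frac12(1-\beta_n)\hat w_n$ for every $n$;*
- *(c) $p_{nj}=0$ for $j<n-d_n$, where the integers $d_n\in[0,n)$ satisfy $n-d_n\to\infty$ and, for some $0<\zeta<\liminf_n\beta_n$,*
$$\zeta^{-d_n}\max_{n-d_n\le k\le n}\alpha_k\to0.$$

*Then (1.4) converges strongly to $z$ for all data satisfying (H1), (H2) and (H4) if and only if $w_n\to0$.*

*Proof.* The test problem shows that $w_n\to0$ is necessary. Assume that it holds, and fix $\eta>\gamma\rho\ell/\bar\gamma$. We shall find numbers $V_n\ge a_n$ such that, for large $n$,
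$$V_{n+1}-\eta\le\beta_n(V_n-\eta)+\theta_n(1-2\bar\gamma\varepsilon_n)(\hat V_n-\eta). \tag{3.3}$$
Lemma 2.4 then gives $\ell\le\eta$. Letting $\eta$ decrease, we obtain $\ell\le\gamma\rho\ell/\bar\gamma$, and hence $\ell=0$.

*Cases (a) and (b).* Let $T=SJ$. For $t\in(0,1)$, the contraction principle provides $z_t\in C$ with
$$z_t=P_C\big(t(z+g)+(1-t)Tz_t\big).$$
By (2.1), $\|z_t-z\|^2\le t\langle g,z_t-z\rangle+(1-t)\|z_t-z\|^2$, that is,
$$\|z_t-z\|^2\le\langle g,z_t-z\rangle. \tag{3.4}$$
So $\{z_t\}$ is bounded and $z_t-Tz_t\to0$ as $t\to0$. Lemma 2.2(1) gives $z_t-Jz_t\to0$, and therefore $z_t-Sz_t\to0$. By Lemma 2.1, the weak cluster points of $z_t$ as $t\to0$ lie in $F$. Now (1.3) and (3.4) show that $z_t\to z$ and $Tz_t\to z$.

Another application of (2.1) gives, for $v\in C$,
$$2t\langle z+g-Tz_t,v-z_t\rangle\le2\langle z_t-Tz_t,v-z_t\rangle\le\|v-Tz_t\|^2-\|v-z_t\|^2.$$
Put $\xi=\bar\gamma\eta-\gamma\rho\ell>0$. Since $\{v_n\}$ is bounded, we can fix $t$ so small that, for all $n$,
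$$2\langle g,v_n-z\rangle\le\xi+t^{-1}\big(\|v_n-Tz_t\|^2-\|v_n-z_t\|^2\big).$$
Let $r_n=\|u_n-J_nu_n\|$. By Lemma 2.2(2), $\|J_nJ_nu_n-Ju_n\|\le3r_n$. Since $S_nJz_t\to Tz_t$, it follows that
$$\|v_n-Tz_t\|\le\|u_n-z_t\|+3r_n+o(1).$$
Also $s_n-v_n\to0$. Hence, with $K$ depending on $t$,
$$2\langle g,v_n-z\rangle\le\xi+t^{-1}\big(\|u_n-z_t\|^2-\|s_n-z_t\|^2\big)+Kr_n+o(1). \tag{3.5}$$
Both matrices are regular, so $\limsup_n\|u_n'-z\|\|v_n-z\|\le\ell$. Expanding (2.5), we get
$$\|s_n-z\|^2\le(1-2\bar\gamma\varepsilon_n)\|v_n-z\|^2+\varepsilon_n\big(2\gamma\rho\ell+2\langle g,v_n-z\rangle+o(1)\big). \tag{3.6}$$

Let $\Omega$ be a closed ball containing all $x_n$ and $s_n$. Put $\Lambda=t^{-2}\sup_{x\in\Omega}\|x-z_t\|^2$ and
$$\Phi(x,e)=\|x-z\|^2+\frac et\|x-z_t\|^2+\Lambda e^2,\qquad x\in H,\ e\ge0.$$
This function is nondecreasing in $e$, and $\Phi(P_Cx,e)\le\Phi(x,e)$. It is jointly convex on $\Omega\times[0,\infty)$, because its second derivative in a direction $(h,s)$ is
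$$2\Big(1+\frac et\Big)\|h\|^2+\frac{4s}t\langle x-z_t,h\rangle+2\Lambda s^2\ge0.$$

Insert (3.5) into (3.6). By Lemma 2.2(1), $\|v_n-z\|^2\le\|u_n-z\|^2-\kappa r_n^2$, while $K\varepsilon_nr_n\le\frac\kappa2r_n^2+O(\varepsilon_n^2)$. Thus, for large $n$,
$$\Phi(s_n,\varepsilon_n)\le\Phi(u_n,\varepsilon_n)-2\bar\gamma\varepsilon_n\|u_n-z\|^2+\varepsilon_n\big(2\bar\gamma\eta-\xi+o(1)\big).$$
Since $\|u_n-z\|^2=\Phi(u_n,\varepsilon_n)+o(1)$, we conclude that, for large $n$,
$$\Phi(s_n,\varepsilon_n)-\eta\le(1-2\bar\gamma\varepsilon_n)\big(\Phi(u_n,\varepsilon_n)-\eta\big). \tag{3.7}$$

Put $e_n=\varepsilon_n$ in case (a) and $e_n=w_n/2$ in case (b). In both cases
$$\varepsilon_n\le\hat e_n,\qquad e_{n+1}\le\beta_ne_n+\theta_n\varepsilon_n.$$
Let $V_n=\Phi(x_n,e_n)\ge a_n$. The three properties of $\Phi$ and (2.5) give
$$V_{n+1}\le\beta_nV_n+\theta_n\Phi(s_n,\varepsilon_n),\qquad\Phi(u_n,\varepsilon_n)\le\Phi(u_n,\hat e_n)\le\hat V_n.$$
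Together with (3.7), these inequalities prove (3.3).

*Case (c).* Define $\Psi_1=0$ and $\Psi_{n+1}=\zeta\Psi_n+D_n$. Choose $\delta\in(0,1)$ with $\zeta\le(1-\delta)\beta_n$ for large $n$. We claim that, for large $n$,
$$\alpha_n\big(h_n+2\bar\gamma(\hat a_n-\eta)\big)\le\delta\Psi_{n+1}. \tag{3.8}$$
Suppose this fails along a subsequence. There the factor multiplying $\alpha_n$ is positive, and $\Psi_{n+1}\le K\alpha_n$. Hence $D_{n-i}\le K\alpha_n\zeta^{-i}$ for $0\le i\le d_n$. By (2.7) and (c),
$$\sum_{k=n-d_n}^n\|x_{k+1}-x_k\|\le K\Big(\sqrt{\alpha_n\zeta^{-d_n}}+(d_n+1)\max_{n-d_n\le k\le n}\alpha_k\Big)\to0.$$
So $u_n-x_n\to0$. Also $D_n\to0$, and therefore $u_n-W_nu_n\to0$. By Lemma 2.2(3) and (2.8), the factor multiplying $\alpha_n$ has upper limit at most $2(\gamma\rho\ell-\bar\gamma\eta)<0$. This contradiction proves (3.8).

From (2.6), (3.8) and $D_n=\Psi_{n+1}-\zeta\Psi_n$ we obtain
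$$a_{n+1}+(1-\delta)\Psi_{n+1}\le\beta_na_n+\zeta\Psi_n+\theta_n\hat a_n-2\bar\gamma\alpha_n(\hat a_n-\eta).$$
Thus $V_n=a_n+(1-\delta)\Psi_n$ satisfies (3.3). ∎

The identity matrix has concurrency $0$. By Lemma 2.1, Theorem 3.1 therefore contains [21, Theorem 3.1], and with it [23, Theorem 3.1]. Two further choices of the matrix give the following consequence of Theorems 3.1 and 3.2.

**Corollary 3.1.** *Let $(q_{nj})$ be regular. Consider the assertion that (1.4) converges strongly to $z$ whenever (H1)–(H3), (i) and (ii) hold.*

1. *If $u_n=x_{\tau(n)}$ with $1\le\tau(n)\le n$, it is true if and only if $\sup_m\#\{n:\tau(n)<m\le n\}<\infty$.*
2. *If $u_n=\sum_{i\ge0}c_ix_{\max\{n-i,1\}}$ with $c_i\ge0$ and $\sum_ic_i=1$, it is true if and only if $\sum_iic_i<\infty$.*

*Proof.* In each case the stated quantity is the concurrency (1.5). ∎

If we may choose $\alpha_n$, regularity is the exact requirement.

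**Corollary 3.2.** *Let $(q_{nj})$ be regular and let $\beta_n\in[0,1)$ satisfy (ii). The following are equivalent.*

1. *The matrix $(p_{nj})$ is regular.*
2. *There are $\alpha_n\in[0,1-\beta_n)$ satisfying (i) for which (1.4) converges strongly to $z$ whenever (H1), (H2) and (H4) hold.*

*In that case one may take $\alpha_n=\frac12(1-\beta_n)\hat w_n$, which is computed from (2.4) as the iteration runs.*

*Proof.* Assume (1) and choose $\alpha_n$ as stated. Then
$$w_{n+1}=\beta_nw_n+\theta_n\big(\hat w_n-\tfrac12\hat w_n^2\big).$$
Let $w=\limsup_nw_n$. Regularity gives $\limsup_n\hat w_n\le w$, and $s-s^2/2$ increases on $[0,1]$. Hence $w\le w-\frac12w^2\liminf_n\theta_n$, so $w_n\to0$ and $\alpha_n\to0$. Induction in (2.4) gives $w_n\ge\prod_{k<n}(1-\alpha_k)$, and therefore $\sum_n\alpha_n=\infty$. Theorem 3.3(b) now yields (2).

Conversely, (2) implies $w_n\to0$. Since $w_{n+1}\ge(\theta_n-\alpha_n)p_{nj}w_j$ and $w_j>0$, we get $p_{nj}\to0$. ∎

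**Corollary 3.3.** *Assume (H1), (H2), (H4) and (ii), and put $\beta_*=\liminf_n\beta_n$. Let $\alpha_n=\alpha_1n^{-\nu}$ with $\alpha_1>0$, $0<\nu<1$ and $\alpha_n+\beta_n<1$. Let $(q_{nj})$ be regular and $p_{nj}=0$ for $j<n-d_n$. Then $x_n\to z$ in each of the following cases:*

1. *$\beta_n$ is constant and $d_n=O(n^{1-\nu})$;*
2. *$\displaystyle\limsup_n\frac{d_n}{\log n}<\frac{\nu}{\log(1/\beta_*)}$.*

*Neither the exponent in (1) nor the constant in (2) can be increased, even for pure delays in $H=\mathbb R$.*

*Proof.* In both cases $d_n=O(n^{1-\nu})$, so $(p_{nj})$ is regular and $\log\frac{n+1}{n-d_n}=O(\alpha_n)$. For a sufficiently small $s>0$ and all large $n$, it follows that $(1-\alpha_n)(n-d_n)^{-s}\le(n+1)^{-s}$. Since
$$w_{n+1}\le(1-\alpha_n)\max_{n-d_n\le j\le n}w_j,$$
induction gives $w_n\le Kn^{-s}$. Now apply Theorem 3.3(a) in case (1), and Theorem 3.3(c) with $\zeta$ close to $\beta_*$ in case (2).

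For sharpness we choose $1=n_1<n_2<\cdots$ and let $u_n=x_{n_k}$ for $n_k\le n<n_{k+1}$.

Let $1-\nu<s<1$, let $\beta_n$ be constant, and take $n_k=\lceil k^{1/(1-s)}\rceil$. The delays are $O(n^s)$, and $\sum_k\varepsilon_{n_k}<\infty$. Induction within a block gives $w_{n_{k+1}}\ge(1-\varepsilon_{n_k})w_{n_k}$. Hence $w_n\not\to0$, and the method fails on the test problem.

Next let $\beta_*\in(0,1)$, $0<\alpha_1<1-\beta_*$ and $c>\nu/\log(1/\beta_*)$. Choose $\beta'\in(\beta_*,1-\alpha_1)$ with $c\log(1/\beta')>\nu$, and put
$$n_{k+1}=n_k+\lfloor c\log n_k\rfloor+1.$$
The delays are at most $c\log n$, and $n_k=O(k\log k)$. On the $k$th block let $\beta_n=\beta_*$ if $k$ is odd and $\beta_n=\beta'$ if $k$ is even. Take $C=\mathbb R$, $S_n=-I$, $B=0$, $A=I$, $f\equiv1$, $\gamma=1$ and $x_1=0$. Then $z=0$. With $X_k=x_{n_k}$, the iteration on the $k$th block is
$$x_{n+1}+X_k=\beta_n(x_n+X_k)+\theta_n\varepsilon_n(1+X_k).$$
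On this block $\varepsilon_n=\varepsilon_{n_k}(1+o(1))$ uniformly, and the product of the $\beta_n$ is at most $n_k^{-c\log(1/\beta')}=o(\alpha_{n_k})$. If $X_k\to0$, it follows that $X_{k+1}+X_k=\varepsilon_{n_k}(1+o(1))$. For odd $k$ we then have
$$X_{k+2}-X_k=\alpha_{n_k}\Big(\frac1{1-\beta'}-\frac1{1-\beta_*}+o(1)\Big).$$
The sum of $\alpha_{n_k}$ over odd $k$ diverges, which contradicts $X_k\to0$. ∎

**Remark 3.1.** In the last example, (i) and (ii) hold and $w_n\to0$. So the alternatives (a)–(c) cannot simply be omitted from Theorem 3.3.

**Remark 3.2.** Suppose that each of $r$ processors repeatedly reads the newest iterate and evaluates the mappings there, and that each returned result triggers one update in (1.4). The indices $n$ with $\tau(n)<m\le n$ correspond to jobs in progress when $x_m$ is formed, so $M\le r$. Theorem 3.1 applies whatever the speeds of the processors, with no change in $\alpha_n$, $\beta_n$ or $\lambda_n$. A job may also use the data $S_{\tau(n)}$ and $\lambda_{\tau(n)}$ available at its start. Indeed, $\tau(n)\to\infty$, and (H3) shows that this reindexing preserves both $F$ and (H3).
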